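# Large width nearest prototype classification on spaces of graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $N^{o(1)}$, the number of examples needed to learn large-width nearest-prototype classifiers on graphs with $N$ vertices. The distance between two graphs is their edit distance divided by their total number of edges, and it is not a metric. For $2\le n\le 2^N$ prototypes, fixed accuracy, and every width $\gamma$ below an absolute constant, the answer is $n\min\{N^2,N/\gamma^2\}$. The lower bound applies to every learning algorithm.

Even on graphs of bounded degree, constant width requires $nN/\mathrm{polylog}\,N$ examples. For any fixed $\alpha<3$ this remains true, with degree and width depending on $\alpha$, when the nearest prototype of the wrong label is $\alpha$ times as far away as the nearest one of the right label. Above ratio 3, $O(n)$ examples suffice.

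If edit distance is instead divided by the number of vertex pairs, we obtain the same law for $\gamma\le\exp(-2\sqrt{\ln N\ln\ln N})$. In that normalization, an $N^{o(1)}$ bound at every constant width would imply superpolynomial length lower bounds for constant-query binary linear locally decodable codes.

## 1. Introduction

A nearest-prototype classifier needs only a distance function, so it can be applied to objects that have no natural description as vectors. Graphs are a standard example. They are commonly compared by edit distance, and versions of Learning Vector Quantization (LVQ) have been developed for them [17, 23].

Anthony and Ratsaby [4] proved error bounds for such classifiers on arbitrary finite distance spaces, with graphs among the intended applications. Their bounds improve with the *width*, the difference between the distances to the nearest prototypes of the two labels. They also contain a complexity term which may or may not grow with the size of the space. In Euclidean space, a large width removes the dependence on dimension [11]. This leaves a basic question: how much does a large width help on structured objects?

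In this paper we answer the question for graphs. A graph on $N$ vertices is described by about $N^2$ bits, so counting gives a sample size of order $nN^2$ for $n$ prototypes. The Euclidean analogy suggests about $n/\gamma^2$ at width $\gamma$. We show that, for edit distance normalized by the number of edges, the correct answer is

$$n\min\{N^2,\;N/\gamma^2\},$$

up to a factor $N^{o(1)}$, for $2\le n\le2^N$ and all $\gamma$ below an absolute constant. Thus width saves a factor of about $N$ at best. The factor $N$ that remains is the statistical cost of not knowing which vertices correspond.

The upper bound follows from a covering argument, and most of the paper concerns the lower bound. The difficulty is that each prototype must store many labels, and each label must change an edit distance by a substantial fraction of the size of the graphs. We give two constructions. In dense graphs, the prototype stores words of a locally decodable code, and the optimal vertex correspondence does the decoding. In graphs of bounded degree, the correspondence supplies a probabilistically checkable proof of the label. The second construction also shows that wide two-prototype classifiers cannot all be made linear by a feature map of dimension less than $2^{N/\mathrm{polylog}\,N}$.

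## 2. Setup

### 2.1. Distances between graphs

Let $[N]=\{1,\dots,N\}$, and let $\mathcal X_N$ be the set of simple graphs on $[N]$. We identify a graph with its edge set, so $|G|$ is its number of edges. The *edit distance* is

$$\operatorname{ed}(G,H)=\min_\pi|G\,\triangle\,\pi H|=|G|+|H|-2\max_\pi|G\cap\pi H|,$$

where $\pi$ ranges over all permutations of the vertices. It satisfies the triangle inequality, and is unchanged if isolated vertices are added to both graphs. We use two normalizations of diameter 1:

$$d(G,H)=\frac{\operatorname{ed}(G,H)}{|G|+|H|},\qquad d_0(G,H)=\frac{\operatorname{ed}(G,H)}{\binom N2},$$

with $0/0=0$. The first is meaningful at all edge densities, but is not a metric. Indeed, a star and a matching with $k$ edges each are at distance $1-1/k$, and both are at distance $1/3$ from their disjoint union.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write

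$$\varphi(N)=\sqrt{\ln N\,\ln\ln N}.$$

### 2.2. Nearest-prototype classifiers and width

Let $R=(p_1,\dots,p_n)\in\mathcal X_N^n$, and let $\sigma\in\{-1,1\}^n$ contain both labels. As in [4], the *signed width* is

$$f_{R,\sigma}(G)=\min_{j:\sigma_j=-1}d(G,p_j)-\min_{j:\sigma_j=1}d(G,p_j).$$

The classifier is $h_{R,\sigma}=\operatorname{sgn}f_{R,\sigma}$, where $\operatorname{sgn}0=1$. Prototypes may be arbitrary graphs, and may be repeated.

### 2.3. Width dimension and sample complexity

A set $S\subseteq\mathcal X_N$ is *$\gamma$-shattered by $n$ prototypes* if, for every $y:S\to\{-1,1\}$, some $(R,\sigma)$ satisfies $y(G)f_{R,\sigma}(G)>\gamma$ for all $G\in S$. Let $\dim(n,\gamma)$ be the largest size of such a set. Let $\dim_0(n,\gamma)$ be the same quantity for $d_0$.

Similarly, $S$ is *shattered with ratio $\alpha$* if every labeling is realized by prototypes with the following property. For each $G\in S$, the edit distance to the nearest prototype of the wrong label exceeds $\alpha$ times the edit distance to the nearest prototype of the right label.

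Suppose that examples are drawn independently from a distribution $P$ on $\mathcal X_N\times\{-1,1\}$, and write $\operatorname{er}_P(h)=P(h(X)\ne Y)$. Assume that some $(R,\sigma)$ satisfies $Yf_{R,\sigma}(X)>\gamma$ almost surely. By the theory of partial concept classes [1, 2], the optimal sample size for error $\epsilon$ and confidence $1-\delta$, over all learning algorithms, is

$$\Theta\!\left(\frac{\dim(n,\gamma)+\ln(1/\delta)}{\epsilon}\right). \tag{1}$$

Here $\epsilon,\delta$ are small and the dimension is at least 2. The same statement holds for the ratio condition and its dimension. It therefore suffices to estimate these dimensions.

## 3. Upper bounds on the complexity

**Proposition 1.** *Let $N\ge2$ and $0<\gamma\le1$, and put*

$$\kappa(m,\gamma)=\min\Big\{N^2,\ \frac{N\ln N+\ln m}{\gamma^2}\Big\}.$$

*On any $m$ graphs, the class of signed width functions with $n$ prototypes has a $\gamma$-cover in the maximum norm of size at most $\exp(Cn\kappa(m,\gamma))$. This holds for both $d$ and $d_0$.*

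**Proof.** The first term of the minimum follows by counting. For the second, let the graphs be $G_1,\dots,G_m$. For a nonempty graph $G$, let $\hat G$ be its edge indicator vector divided by $\sqrt{|G|}$. Define the seminorm

$$\|v\|=\max_{j,\pi}|\langle\pi\hat G_j,v\rangle|,$$

omitting empty graphs. For a standard Gaussian vector $g$ we have $(\mathbb E\|g\|)^2\le2\ln(2mN!)$.

The dual Sudakov inequality [21] states that the Euclidean unit ball can be covered by $\exp(C(\mathbb E\|g\|)^2/\eta^2)$ sets of $\|\cdot\|$-diameter at most $\eta$. Take $\eta=\gamma/4$. If $|H|=|H'|>0$ and $\hat H,\hat H'$ lie in the same set, then for every $j$,

$$|\operatorname{ed}(G_j,H)-\operatorname{ed}(G_j,H')|\le2\eta\sqrt{|G_j||H|}.$$

The corresponding values of $d$, and of $d_0$, differ by at most $\gamma/2$.

Choose one representative for each nonempty combination of edge count and covering set, together with the empty graph. Replacing every prototype by its representative changes the signed width by at most $\gamma$. Counting labeled $n$-tuples of representatives gives the result. ∎

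The next bound uses only the triangle inequality. The constant 3 plays a similar role for single balls in [6].

**Proposition 2.** *A set shattered with ratio 3 by $n$ prototypes has at most $2n$ elements.*

**Proof.** For each $G$ in the set $S$, fix a nearest other element $\nu(G)\in S$. Consider any labeling, and prototypes that realize it. Assign each $G$ to a nearest prototype of the right label, at edit distance $r_G$.

If $G$ and $G'$ have opposite labels and $r_G\ge r_{G'}$, then $\operatorname{ed}(G,G')>3r_G-r_{G'}\ge2r_G$. Hence every $G$ is at distance more than $2r_G$ from all oppositely labeled elements.

For each prototype, set aside one element assigned to it with least $r_G$. Every remaining $G$ is within $2r_G$ of an element set aside, so $G$ and $\nu(G)$ have the same label. Thus, in every labeling, at most $n$ elements $G$ disagree with $\nu(G)$. In a uniformly random labeling the expected number is $|S|/2$. ∎

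## 4. Towards the lower bounds

We first show that the vertex correspondence can be forced to fix a prescribed set of vertices, at a constant cost in size and degree.

### 4.1. A rigid graph

Graphs with the following property are called robustly asymmetric or robustly self-ordered [16, 20]. We include a proof because we need the property at all densities.

**Proposition 3.** *There is a constant $C_0$ such that the following holds for every even $K\ge288$ and every set $A$ of size $a\ge C_0K$. There is a graph $F$ on $A$, of maximum degree at most $2K$, such that any permutation $\pi$ of any set containing $A$ that moves $j$ elements of $A$ satisfies*

$$|F\cap\pi F|\le|F|-Kj/10.$$

**Proof.** Take independent uniform permutations $\tau_1,\dots,\tau_K$ of $A$. Call $(l,v)\in[K]\times A$ an *arc*, with tail $v$ and head $\tau_l(v)$. Let $F$ consist of the pairs $\{v,\tau_l(v)\}$ with $\tau_l(v)\ne v$. Since $a(a-1)\cdots(a-r+1)\ge(a/e)^r$, any $r$ distinct arcs have prescribed heads with probability at most $(e/a)^r$.

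Put $\theta=2^{25}e^2K/a$. For large $C_0$ we have $\theta\le1/2$ and

$$\theta^{K/24}\le a^{-4}. \tag{2}$$

Indeed, if $K\le\sqrt a$ then $\theta\le a^{-1/3}$, and otherwise the left side is at most $2^{-\sqrt a/24}$.

The probability that the arcs with tail $v$ have fewer than $K/2$ distinct heads other than $v$ is at most

$$\binom a{K/2}(K/a)^K\le(2eK/a)^{K/2}\le a^{-4}.$$

Suppose that this happens for no $v$. Suppose also that some $\pi$, moving a set $J\subseteq A$ of size $j\ge1$, violates the conclusion.

The arcs with tail in $J$ give at least $Kj/4$ distinct edges, and $\pi$ fixes at most $j/2$ of them. So at least $Kj/4-j/2-Kj/10\ge Kj/8$ of these edges are mapped to other edges of $F$. Since $\pi$ is injective on pairs, we can select $r=\lceil Kj/24\rceil$ of them which, together with their images, are $2r$ distinct edges. These come from $2r$ distinct arcs.

There are at most $a^{3j}$ ways to specify $J$ and those of its images that lie in $A$. There are at most $2^{Kj}a^r$ choices for the selected arcs and their heads. The image edges are then determined, and there are at most $(2K)^r$ choices for their arcs. The probability of such a configuration is therefore at most

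$$a^{3j}\,2^{Kj}a^r(2K)^r(e/a)^{2r}\le\big(a^3\theta^{K/24}\big)^j\le a^{-j},$$

by (2). Finally, $a^{-3}+\sum_{j\ge1}a^{-j}<1$. ∎

### 4.2. Anchored graphs

Let $W$ be a finite set, some of whose elements are designated as *anchors*. An *anchored graph* is a graph on $W$ with no edge between two anchors. Let $\operatorname{ed}_*(G,H)$ be the minimum of $|G\triangle\pi H|$ over permutations of $W$ that fix every anchor.

**Proposition 4.** *There is an integer $C_1$ with the following property. Let $b$ and $\Delta$ be positive integers with $|W|\le b$ and $\Delta\le b$. Then there are graphs $B_u$, $u\in[2^{b\Delta}]$, on a set $V\supseteq W$ of size $C_1b$, all with the same number of edges and edge-disjoint from every anchored graph, such that the following holds. If $G,H$ are anchored graphs of maximum degree at most $\Delta$, then $G\cup B_u$ has maximum degree at most $C_1\Delta$, and*

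$$\operatorname{ed}(G\cup B_u,H\cup B_u)=\operatorname{ed}_*(G,H),\qquad \operatorname{ed}(G\cup B_u,H\cup B_v)\ge4b\Delta\quad(u\ne v).$$

**Proof.** Let $A$ consist of the anchors and $V\setminus W$. For large $C_1$, Proposition 3 provides a graph $F$ on $A$ with $K=288\Delta$.

Let $\Gamma$ be a maximal graph on $A$ that is edge-disjoint from $F$ and has maximum degree at most $\Delta$. Its vertices of degree less than $\Delta$ form a clique in $F\cup\Gamma$, so there are at most $2K+\Delta$ of them. Hence $|\Gamma|\ge16b\Delta$ for large $C_1$.

Choose $t=8b\Delta$ disjoint pairs of edges of $\Gamma$. By the Gilbert–Varshamov bound, there are $2^{t/8}$ binary words of length $t$ at mutual distance at least $t/4$. The $u$th word selects one edge from each pair, giving a graph $\Gamma_u$. Then $|\Gamma_u\triangle\Gamma_v|\ge4b\Delta$ for $u\ne v$. Put $B_u=F\cup\Gamma_u$.

The graphs $G'=G\cup\Gamma_u$ and $H'=H\cup\Gamma_v$ have maximum degree at most $2\Delta$. The number of common edges under a permutation $\pi$ is

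$$|F\cap\pi F|+|F\cap\pi H'|+|G'\cap\pi(F\cup H')|.$$

Suppose that $\pi$ moves $j\ge1$ elements of $A$. We can make it fix $A$ pointwise by changing its values on these elements and on the at most $j$ vertices mapped into $A$ from outside. The first term then increases by at least $Kj/10>8\Delta j$, and each of the others decreases by at most $4\Delta j$.

So an optimal permutation fixes $A$ pointwise. The edit distance therefore equals $|\Gamma_u\triangle\Gamma_v|+\operatorname{ed}_*(G,H)$. ∎

### 4.3. From two prototypes to $n$

**Proposition 5.** *In the setting of Proposition 4, let $G_i$ ($i\in I$) and $H_y^+,H_y^-$ ($y\in\{-1,1\}^I$) be anchored graphs of maximum degree at most $\Delta$. Suppose that all the $H_y^\pm$ have the same number of edges, and that for all $i$ and $y$,*

$$y_i\big(\operatorname{ed}_*(G_i,H_y^-)-\operatorname{ed}_*(G_i,H_y^+)\big)\ge g>0.$$

*Let $N\ge C_1b$ and $2\le n\le2^{b\Delta}$. Then $\mathcal X_N$ contains $\lfloor n/2\rfloor|I|$ graphs on which every labeling is realized by $n$ prototypes, with width at least $g/(C_1^2b\Delta)$ for $d$ and at least $g/N^2$ for $d_0$.*

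*All graphs used have maximum degree at most $C_1\Delta$. The edit distances to the nearest prototypes of the two labels are the corresponding values $\operatorname{ed}_*(G_i,H_y^\pm)$.*

**Proof.** Take the graphs $G_i\cup B_u$, for $i\in I$ and $u\le\lfloor n/2\rfloor$, padded with isolated vertices. If the graphs with index $u$ receive the labels $y(u)$, use the prototypes $H^\pm_{y(u)}\cup B_u$ with labels $\pm1$. Repeat one prototype if $n$ is odd.

Since $\operatorname{ed}_*\le b\Delta$, the nearest prototype of each label to $G_i\cup B_u$ has index $u$. This is also true for $d$, because all prototypes have the same number of edges. The denominators of $d$ and $d_0$ are at most $C_1^2b\Delta$ and $N^2$, respectively. ∎

## 5. Shattering dense graphs

### 5.1. Local codes

A map $y\mapsto c(y)$ from $\{-1,1\}^s$ to $\{-1,1\}^L$ is a *$k$-local code* if, for each $i\in[s]$, there are at least $L/k$ pairwise disjoint sets $Z\subseteq[L]$ such that

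$$\prod_{t\in Z}c_t(y)=y_i\quad\text{for all }y.$$

We call these the *recovery sets* of $i$. Repeating the codeword several times preserves $k$-locality.

The Reed–Muller codes give an example. Let $q\ge4$ be a power of 2, let $h\ge1$, and fix $I\subseteq\mathbb F_q$ of size $\lfloor(q-2)/h\rfloor+1\ge q/(2h)$. Fix also a nontrivial additive character $\chi:\mathbb F_q\to\{-1,1\}$.

For a message $y$ indexed by $I^h$, choose a polynomial $f$ in $h$ variables, of degree less than $|I|$ in each, with $\chi(f(i))=y_i$ on $I^h$. Put $c_t=\chi(f(t))$ for $t\in\mathbb F_q^h$. The total degree of $f$ is at most $q-2$, so $f$ sums to zero on every line. The lines through $i$, with $i$ removed, are therefore disjoint recovery sets, and there are at least $q^{h-1}$ of them. This gives a code with

$$L=q^h,\qquad s\ge(q/2h)^h,\qquad k=q. \tag{3}$$

### 5.2. Decoding by vertex matching

We detect a parity through the size of a matching. Similar gadgets are used in streaming lower bounds, following Verbin and Yu [25].

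**Proposition 6.** *Let $N$ be sufficiently large and $2\le n\le2^N$. Suppose there is a $k$-local code with $s$ message bits and length at most $N/(6C_1)$. Let $T\le cN/(k^2\ln N)$ be an odd positive integer. Then, for $\gamma\le c/(k\sqrt T)$, both $\dim(n,\gamma)$ and $\dim_0(n,\gamma)$ are at least $\lfloor n/2\rfloor\lfloor sT/2\rfloor$.*

**Proof.** By repetition, we may assume that the length satisfies $N/(12C_1)\le L\le N/(6C_1)$.

*Graphs as lists of vectors.* Take $4L$ anchors, indexed by $\{1,2\}\times[L]\times\{-1,1\}$, and $2L$ other vertices. A non-anchor vertex has *type* $(p,q)$, where $p,q\in\{-1,1\}^L$, if its neighbors are $(1,z,p_z)$ and $(2,z,q_z)$ for $z\in[L]$. A list of $2L$ types specifies an anchored graph with $4L^2$ edges, and we may take $b=6L$ and $\Delta=2L$.

Define the *weight* of a pair of types $(p,q),(p',q')$ as $\langle p,p'\rangle+\langle q,q'\rangle$. Two vertices of these types have $L$ plus half this weight common neighbors. Hence

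$$\operatorname{ed}_*(G,H)=4L^2-\mathrm{wt}(G,H), \tag{4}$$

where $\mathrm{wt}(G,H)$ is the largest total weight of a bijection between the two lists.

Choose independent uniform vectors $u_0,v_0$ and $u_{t,\tau},v_{t,\tau}$ in $\{-1,1\}^L$, for $t\in[L]$ and $\tau\in[T]$.

*The prototypes.* Let $y\in\{-1,1\}^{[s]\times[T]}$, and let $c^\tau$ be the codeword of its $\tau$th column. The graph $H_y$ has a vertex $(t,\omega)$ for each $t\in[L]$ and $\omega=\pm1$, of type

$$\Big(\omega\operatorname{sgn}\sum_\tau u_{t,\tau},\ \ \omega\operatorname{sgn}\sum_\tau c_t^\tau v_{t,\tau}\Big).$$

Signs are taken coordinatewise. No sum is zero, since $T$ is odd.

*The examples.* For $i\in[s]$ and $\tau\in[T]$, define $G_{i,\tau}$ as follows. Each recovery set $\{t_1,\dots,t_l\}$ of $i$ contributes $2l$ vertices:

- a vertex $[0,1]$ of type $(u_{t_1,\tau},v_0)$;
- vertices $[j,\omega]$ of type $(\omega u_{t_{j+1},\tau},\,\omega v_{t_j,\tau})$, for $1\le j<l$ and $\omega=\pm1$;
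- a vertex $[l,1]$ of type $(u_0,v_{t_l,\tau})$.

All remaining vertices have type $(u_0,v_0)$.

*Expected weights.* The correlation between the majority of $T$ independent uniform signs and any one of them is

$$\beta=2^{1-T}\binom{T-1}{(T-1)/2}\ge\frac1{2\sqrt T}.$$

Thus the expected weight between a vertex of $H_y$ and a vertex of $G_{i,\tau}$ is $0$ or $\pm\beta L$. Call the pair a *link* if it is $+\beta L$. Within a recovery set, the vertex $(t_j,\omega)$ is linked to $[j-1,\omega]$ and to $[j,\omega c^\tau_{t_j}]$, whenever these exist. There are no other links.

The links of one recovery set form two disjoint paths. One starts at $[0,1]$ and passes through $(t_1,1)$, and the other starts at $(t_1,-1)$. Each contains $l$ vertices of $H_y$. The vertex $[l,1]$ ends the first path if $\prod_jc^\tau_{t_j}=1$, and ends the second otherwise. This product is $y_{i,\tau}$.

If $y_{i,\tau}=-1$, both paths have $2l$ vertices, and together they contain $2l$ disjoint links. If $y_{i,\tau}=1$, they have $2l+1$ and $2l-1$ vertices, and contain at most $2l-1$ disjoint links.

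Let $\Lambda_i$ be the total size of the recovery sets of $i$. If $y_{i,\tau}=-1$, some bijection has expected weight $2\Lambda_i\beta L$. If $y_{i,\tau}=1$, every bijection has expected weight at most $(2\Lambda_i-L/k)\beta L$.

*Concentration.* Call $y$ *good* if every inner product between a vector in the list of $H_y$ or $H_{-y}$ and one of the chosen random vectors is within $\beta L/(32k)$ of its expectation. There are $O(L^2T)$ such inner products, and each is a sum of $L$ independent signs. By Hoeffding's inequality, each fails with probability at most $2\exp(-L/(8192k^2T))$.

By the assumption on $T$, with $c$ small enough, each $y$ is good with probability at least $1/2$. Fix the vectors so that at least half of all $y$ are good.

The weight of a bijection is a sum of $4L$ inner products. For good $y$ it is therefore within $\beta L^2/(8k)$ of its expectation. By (4), for every $(i,\tau)$,

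$$y_{i,\tau}\big(\operatorname{ed}_*(G_{i,\tau},H_y)-\operatorname{ed}_*(G_{i,\tau},H_{-y})\big)\ge\frac{\beta L^2}{k}-\frac{\beta L^2}{4k}\ge\frac{L^2}{4k\sqrt T}.$$

By Sauer's Lemma, the good $y$ realize all sign patterns on some set of $\lfloor sT/2\rfloor$ indices. For each pattern choose such a $y$, and take $H_{-y}$ as the positive prototype and $H_y$ as the negative one. Proposition 5 completes the proof. ∎

## 6. Shattering graphs of bounded degree

### 6.1. Linear systems

We use short probabilistically checkable proofs of proximity. The following form is due to Mie [19], building on [8, 12].

> Let $\mathcal L$ be a binary language decidable in nondeterministic quasi-linear time, and let $\rho,\epsilon>0$. There is a constant $Q$ such that, for each input length $\ell$, there is a list of $\ell\,\mathrm{polylog}\,\ell$ tests, each reading $Q$ fixed positions of the input and of a binary proof, with the following properties. If the input is in $\mathcal L$, some proof passes every test. If the input differs from every word of $\mathcal L$ of length $\ell$ in more than $\rho\ell$ positions, every proof passes at most a fraction $\epsilon$ of the tests.

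The usual statement has $\epsilon=1/2$. Repeating the test along an expander walk of constant length gives any fixed $\epsilon$, at a constant cost in $Q$ and in the number of tests.

The next step adapts the reduction to the nearest codeword problem in [5]. For a vector over $\mathbb F_2$, we write $|\cdot|$ for its Hamming weight.

**Proposition 7.** *For $0<\epsilon\le1/2$ there is a constant $C=C(\epsilon)$ with the following property. For every $s\ge3$ there are a positive integer $r\le Cs(\ln s)^C$, a matrix $M$ over $\mathbb F_2$, and vectors $z_x,z'_y$ for $x,y\in\mathbb F_2^s$, such that*

$$\min_w|Mw+z_x+z'_y|\ \begin{cases}=r&\text{if }x\cdot y=0,\\ \ge3(1-\epsilon)r&\text{if }x\cdot y=1.\end{cases}$$

*The matrix has at most $Cr$ rows and columns, and at most $C$ ones in each row and column.*

**Proof.** Let $E$ be a binary code of constant rate and constant relative distance that is encodable in quasi-linear time, such as a Justesen code. Pad messages with zeros if necessary. Apply the cited theorem to

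$$\mathcal L=\{E(x)E(y):x\cdot y=0\}.$$

If $x\cdot y=1$, then $E(x)E(y)$ is at constant relative distance from $\mathcal L$. Let $r$ be the number of tests.

For each test $t$, and each answer string $a\in\mathbb F_2^Q$ that it accepts, introduce a variable $w_{t,a}$. Put $\lambda_{t,j}=\sum_aa_jw_{t,a}$.

For each proof position, place a multigraph of bounded degree on the queries $(t,j)$ to that position. As in [22], choose it so that each set of at most half its vertices has at least as many outgoing edges as elements. Consider the following equations:

1. $\sum_aw_{t,a}=1$, for each $t$;
2. $\lambda_{t,j}$ equals the input bit queried, for each query $(t,j)$ to the input;
3. $\lambda_{t,j}+\lambda_{t',j'}=0$, for each edge of the multigraphs;
4. $w_{t,a}=0$, for each variable.

List each equation of types 1–3 three times, and each equation of type 4 once. The coefficient matrix $M$ does not depend on $x$ or $y$, and it has the stated size and sparsity. Each right side depends on at most one of $x$ and $y$, so the vector of right sides has the form $z_x+z'_y$.

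For each test, any assignment violates an equation of type 1 or type 4. So at least $r$ equations are violated. If $x\cdot y=0$, take a proof that passes all tests, and put $w_{t,a}=1$ exactly when $a$ is the answer read by $t$. This violates exactly $r$ equations.

Now let $x\cdot y=1$, and suppose that $w$ violates $v$ equations of types 1–3, counted before tripling. Define a proof by giving each position the majority value of its $\lambda_{t,j}$.

Call a test *spoiled* if one of its equations of type 1 or 2 fails, or if one of its proof queries disagrees with the majority. By expansion, the number of disagreeing queries is at most the number of failed equations of type 3. So at most $v$ tests are spoiled.

An unspoiled test has an odd number of nonzero variables. If it has exactly one, that variable is indexed by the actual answer string, so the test passes. This happens for at most $\epsilon r$ tests. The total number of violations is therefore at least

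$$3v+3(r-v-\epsilon r)=3(1-\epsilon)r.\qquad∎$$

### 6.2. From linear systems to graphs

We use a variant of the gadgets of Cai, Fürer and Immerman [10], which were applied to approximate isomorphism in [20].

**Proposition 8.** *For $M$ as in Proposition 7, there are anchored graphs $J_z$, one for each right side $z$, such that*

$$\operatorname{ed}_*(J_z,J_{z'})=2\min_w|Mw+z+z'|.$$

*They have a common set of $O(r)$ vertices, bounded degree, and equal numbers of edges. The implied constants depend only on $\epsilon$.*

**Proof.** For each variable $x$, take a class of two vertices $x_0,x_1$. For each equation $e$, with variable set $X_e$, take a class of two vertices $e_0,e_1$, a class of vertices $(e,a)$ with $a\in\mathbb F_2^{X_e}$, and an anchor $o_e$.

Join $(e,a)$ to $x_{a(x)}$ for each $x\in X_e$, and to $e_{\sum_xa(x)}$. Join $o_e$ to $e_{z_e}$. Call all these edges the *block* of $e$. Let $\Delta'$ bound the degrees so far, for every $z$. Give each class $\Delta'+1$ further anchors, joined to all vertices of that class and to no others.

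Suppose that a permutation fixing the anchors moves $j>0$ vertices out of their classes. Changing its values on those vertices alone, we can make it preserve all classes. This gains $(\Delta'+1)j$ common edges and loses at most $\Delta'j$. So an optimal permutation preserves the classes.

Given $w$, consider the permutation

$$x_i\mapsto x_{i+w_x},\qquad(e,a)\mapsto(e,a+w|_{X_e}),\qquad e_i\mapsto e_{i+(Mw)_e}.$$

It preserves all edges except the edge at $o_e$ for those $e$ with $(Mw)_e\ne z_e+z'_e$. This proves the upper bound.

Conversely, take a permutation that preserves the classes, and let $w_x$ record whether it exchanges $x_0$ and $x_1$. The block of $e$ has the same number of edges in both graphs, so it contributes an even number to the symmetric difference.

If it contributes zero, then $(e,0)$ is mapped to $(e,w|_{X_e})$, and hence $e_0$ is mapped to $e_{(Mw)_e}$. The edge at $o_e$ then gives $(Mw)_e=z_e+z'_e$. So every violated equation contributes at least 2. ∎

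## 7. Main results

We first state the result for bounded degree, since the general law depends on it.

**Theorem 1.** *For every $1\le\alpha<3$ there are constants $\Delta,C,\gamma>0$, depending only on $\alpha$, such that the following hold for all sufficiently large $N$. Widths refer to $d$.*

*(a) For $2\le n\le2^N$, some set of at least $nN/(\ln N)^C$ graphs in $\mathcal X_N$ is shattered by $n$ prototypes with width greater than $\gamma$ and, simultaneously, ratio $\alpha$. The graphs and prototypes have maximum degree at most $\Delta$. In contrast, no set of more than $2n$ graphs is shattered with ratio 3.*

*(b) There are a set $S\subseteq\mathcal X_N$ and a family of two-prototype classifiers, all on graphs of maximum degree at most $\Delta$, with $|f_{R,\sigma}|>\gamma$ throughout $S$, such that the following holds. If $\Phi:S\to\mathbb R^p$ makes every classifier in the family the sign of an affine function of $\Phi$, then $p\ge2^{N/(\ln N)^C}$.*

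**Proof.** Choose $\epsilon\le1/2$ with $3(1-\epsilon)>\alpha$. Let the graphs of Proposition 8 have at most $b=C_2r$ vertices and maximum degree at most $\Delta_1$, where $C_2$ and $\Delta_1\ge2C_1$ are integer constants.

In Proposition 7, choose $s\ge N/(\ln N)^{O(1)}$ so that $C_1b\le N$. Taking disjoint copies of the linear system multiplies $r$ and the minimum in that proposition by the number of copies. We may therefore also assume that $C_1b\ge N/2$, which gives $b\Delta_1\ge N$.

For $\xi,\eta\in\mathbb F_2^{s-1}$, put

$$G_\xi=J_{z_{(\xi,1)}},\qquad H^+_\eta=J_{z'_{(\eta,0)}},\qquad H^-_\eta=J_{z'_{(\eta,1)}}.$$

By Propositions 7 and 8, the anchored distance from $G_\xi$ to the prototype of sign $(-1)^{\xi\cdot\eta}$ is $2r$. Its anchored distance to the other prototype is at least $6(1-\epsilon)r$. The ratio exceeds $\alpha$, and the difference is at least $r$.

When $\xi$ ranges over the $s-1$ unit vectors, the choices of $\eta$ give all sign patterns. Proposition 5, with $g=r$, now gives the first assertion of (a) for any $\gamma<1/(C_1^2C_2\Delta_1)$. The last assertion is Proposition 2.

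For (b), use all $\xi$ and $\eta$, and adjoin the graph $B_1$ of Proposition 4 to every graph. The matrix of labels is the Hadamard matrix $((-1)^{\xi\cdot\eta})$. By Forster's theorem [14], any real matrix with these signs has rank at least $2^{(s-1)/2}$. An affine representation in $\mathbb R^p$, with thresholds shifted slightly to avoid zeros, gives such a matrix of rank at most $p+1$. ∎

The following is the main theorem.

**Theorem 2.** *There are absolute constants $C,\gamma_0>0$ such that the following hold for all sufficiently large $N$ and all $2\le n\le2^N$.*

*(a) For every $0<\gamma\le\gamma_0$,*

$$e^{-C\varphi(N)}\;n\min\Big\{N^2,\frac N{\gamma^2}\Big\}\ \le\ \dim(n,\gamma)\ \le\ Cn\min\Big\{N^2,\frac{N\ln N}{\gamma^2}\Big\}. \tag{5}$$

*The upper bound also holds for $\dim_0(n,\gamma)$. The lower bound holds for $\dim_0(n,\gamma)$ when $\gamma\le e^{-2\varphi(N)}$.*

*(b) Use either distance, let $P$ be any distribution, and let $0<\delta<1$. With probability at least $1-\delta$ over an independent sample $(X_j,Y_j)_{j=1}^m$, for all $(R,\sigma)$ with $n$ prototypes and all $0<\gamma\le1$,*

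$$\operatorname{er}_P(h_{R,\sigma})\le\frac1m\sum_{j=1}^m\mathbb I\{Y_jf_{R,\sigma}(X_j)\le\gamma\}+C\sqrt{\frac{n\kappa(m,\gamma)+\ln(2/(\gamma\delta))}{m}}. \tag{6}$$

**Proof.** If $m$ graphs are $\gamma$-shattered, a $\gamma$-cover on them has at least $2^m$ elements. Proposition 1 then gives $m\le Cn\kappa(m,\gamma)$. In particular $m\le CnN^2$, so $\ln m=O(N)$. The upper bound in (5) follows for both distances.

For the lower bound, first let $\gamma\le e^{-2\varphi(N)}$. Take $h=\lceil\sqrt{\ln N/\ln\ln N}\,\rceil$, and let $q$ be the largest power of 2 with $q^h\le N/(6C_1)$. The code in (3) has

$$k=q\le e^{\varphi(N)},\qquad s\ge\frac{N}{6C_1(4h)^h}\ge Ne^{-C\varphi(N)}.$$

With $c$ as in Proposition 6, let $T$ be the largest odd integer not exceeding

$$\min\Big\{\frac{cN}{k^2\ln N},\ \frac{c^2}{k^2\gamma^2}\Big\}.$$

For large $N$ this minimum is at least 1, so $T$ is at least a third of it. Thus $T\ge e^{-C\varphi(N)}\min\{N,\gamma^{-2}\}$, and Proposition 6 gives the lower bound for both distances.

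Now let $\gamma_0$ be the width in Theorem 1 for $\alpha=1$, and suppose that $e^{-2\varphi(N)}<\gamma\le\gamma_0$. That theorem gives

$$\dim(n,\gamma)\ge\frac{nN}{(\ln N)^C}\ge\frac{e^{-4\varphi(N)}}{(\ln N)^C}\cdot\frac{nN}{\gamma^2},$$

which completes (a).

For (b) we use Theorem 10.1 of [3]. For fixed $\gamma$, the probability that some classifier has error exceeding its empirical $\gamma$-margin error by $\epsilon$ is at most

$$2\,\mathcal N_\infty(\gamma/2,2m)\,e^{-\epsilon^2m/8}.$$

Here $\mathcal N_\infty(\gamma/2,2m)$ is the largest covering number at radius $\gamma/2$ on $2m$ points, which Proposition 1 bounds. Apply this at each width $2^{-l}$, $l\ge0$, with failure probability $\delta2^{-l-1}$. For general $\gamma$, use the $l$ with $2^{-l}\le\gamma<2^{1-l}$. ∎

By (1) and (5), in the stated ranges, the sample size at which (6) becomes informative is optimal up to a factor $N^{o(1)}$, even among learners that do not use prototypes.

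Theorem 2 does not determine $\dim_0$ at constant width. The next result shows that this case is tied to a problem in coding theory.

**Theorem 3.** *(a) There are constants $c,\gamma>0$ such that, for sufficiently large $N$ and $2\le n\le2^N$,*

$$\dim_0(n,\gamma)\ge n\exp\Big(\frac{c(\ln\ln N)^2}{\ln\ln\ln N}\Big).$$

*(b) Suppose that $\dim_0(2,\gamma)\le N^{o(1)}$ for every fixed $\gamma>0$. Then every family of binary linear codes that is locally decodable with a constant number of queries, from a constant fraction of errors, has superpolynomial length.*

**Proof.** In such a code of length $L$, each message bit is the sum of the code bits on each of $\Omega(L)$ disjoint sets [15, 18]. The code is therefore $k$-local for a constant $k$.

Apply Proposition 6 with $T=1$. If the code has $s$ message bits, then for a constant $\gamma$ and all large $N\ge6C_1L$,

$$\dim_0(n,\gamma)\ge\lfloor n/2\rfloor\lfloor s/2\rfloor.$$

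Taking $N=6C_1L$ proves (b). For (a), use Efremenko's binary linear three-query codes [13], whose length is $\exp\exp\big(O(\sqrt{\ln s\,\ln\ln s})\big)$. ∎

### 7.1. Comparison with other results

The bound of Anthony and Ratsaby [4] is of order $\sqrt{n^2w\ln m/m}$, where $w$ bounds the logarithm of the number of half-spaces at width $\gamma$. Counting graphs gives only $O(N^2)$ for that logarithm. In (6), the product $n^2w\ln m$ is replaced by $n(N\ln N+\ln m)/\gamma^2$. Theorem 2(a) shows that, for $d$, the exponents of $n$, $N$ and $\gamma$ are correct until the counting bound takes over.

For LVQ in $\mathbb R^p$, the complexity term of Crammer et al. [11] is of order $\min\{p,1/\gamma^2\}$ for a fixed number of prototypes. For graphs, $p$ corresponds to $N^2$, but $1/\gamma^2$ must be replaced by $N/\gamma^2$. If the vertex correspondence were fixed, the proof of Proposition 1 would give a bound at most logarithmic in $N$. The extra factor is therefore due to the matching.

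Proposition 1 uses established ideas. Attias and Kontorovich [7] obtain nearly linear dependence on the number of functions in a maximum, and Sabato and Tishby [24] obtain logarithmic dependence on bag size in multiple-instance learning. Here a bag consists of the $N!$ relabelings of a graph. The new point is that these highly structured bags nearly attain the logarithmic cost $\ln N!$.

Ashlagi, Livni, Moran and Waknine [6] show that balls with a gap ratio below 3 need not be learnable, using a metric space constructed for that purpose. Their space has a separate center for each labeling. Theorem 1 shows that the same threshold occurs for edit distance on graphs of bounded degree. There, the number of shattered points is within a polylogarithmic factor of the number of bits needed to describe the prototypes.

A common way to classify graphs is to map them to vectors, for example by their distances to reference graphs, and then apply a linear classifier [23]. By Theorem 1(b), no such map of polynomial dimension can represent all wide two-prototype classifiers, even with bounded degree.

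Briët, Dvir and Gopi [9] relate locally decodable codes to slow uniform convergence for abstract classes of smooth functions. Theorem 3 gives a connection of this kind for a standard distance in pattern recognition. As far as we know, the conclusion of Theorem 3(b) is open for general constant numbers of queries.

## 8. Conclusions

For graphs on $N$ vertices, with edit distance normalized by the number of edges, learning $2\le n\le2^N$ prototypes at width $\gamma\le\gamma_0$ to fixed accuracy takes $n\min\{N^2,N/\gamma^2\}$ examples, up to a factor $N^{o(1)}$. A constant width thus reduces the sample size from the number of possible edges to about the number of vertices. Bounding the degree does not remove the dependence on $N$, and neither does any fixed distance ratio below 3. A ratio above 3 removes it entirely.

Two questions remain. The first is whether the factor $e^{C\varphi(N)}$ in (5) can be made polylogarithmic. The second is the growth of $\dim_0(2,\gamma)$ at small constant width, which we have shown to be faster than every power of $\ln N$ and at most $O(N\ln N)$.
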